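# How Cut Layers and Class Imbalance Set the Optimal Convergence Rate of Split Federated Learning

Claude

*Autonomous unpublished manuscript*

***Abstract*—Xie, Chen, Yi, Shin and Nallanathan bound the optimality gap of split federated learning (SFL) by a geometric term plus an error floor caused by class imbalance. Their bound needs a Polyak–Łojasiewicz (PL) inequality, and with it their argument gives no better contraction than unsplit federated learning. This paper determines the best possible contraction. Let layer $k$ have smoothness $\ell_k$, let $m_k$ of the $M$ scheduled clients offload it, and put $\mathcal G_k=1/m_k-1/M$. With PL constant $\mu$ and $J$ local iterations, the optimal number of rounds per halving of the gap has order**

$$
1+\frac{\ell_{\max}}{\mu J}+\frac1\mu\max_k\min\Big\{\ell_k,\sqrt{\mathcal G_k\ell_k\ell_{\max}}\Big\}.
$$

**The upper bound assigns cut layers at random. The lower bound covers all randomized black-box algorithms, including those that choose cuts adaptively. For equal dataset sizes, the bounds match up to universal constants when a bounded number of distinct cuts is used, and up to $O(\log M)$ in general. Consequently, splitting can save a factor of order $J$ in rounds. Random cuts can also beat every predetermined cut sequence with the same numbers $m_k$ by a factor of order $\sqrt M$.**

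***Index Terms*—Split federated learning, class imbalance, model splitting, round complexity, lower bounds.**

## I. Introduction

In federated learning (FL) [2], clients train a whole model and upload it once per round. In SFL [3], each client keeps the layers up to a cut, and the server runs the rest. The server therefore sees gradients of offloaded layers at every iteration, but hears about the other layers only once per round.

For wireless SFL with imbalanced labels, Theorem 1 of Xie et al. [1] states that

$$
L(w_I)-L^*\le H_1^I\big(L(w_0)-L^*\big)+\frac{1-H_1^I}{1-H_1}\Big\{H_2+(\psi_1^2\eta_c+\psi_2^2\eta_s)\,\mathbb E\,\mathcal G(\mathcal M)\Big\}. \tag{1}
$$

Here $\mathcal G(\mathcal M)$ is the label skewness of the scheduled clients, a measure introduced in Fed-CBS [4]. The result has three limitations.

1) *A missing hypothesis:* Without an assumption such as the PL inequality, (1) is false (Remark 1).

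2) *No gain from splitting:* Once repaired, the argument needs order $(1+\chi)\max\{L_c,L_s\}/\mu$ rounds per halving. Here $L_c$ and $L_s$ are the client-side and server-side smoothness constants, and $\chi$ measures their coupling.

3) *One cut for all clients:* The protocol permits different cuts across clients and rounds, but the bound does not reflect this choice.

Han et al. [5] analyze SFL on heterogeneous data and obtain rates of the same order as for FL. They ask for tighter bounds and for a theory of the cut layer. In [6]–[8], cuts or label skew enter the error terms of upper bounds. A synchronized server-side model is studied in [9], and repeated server-side updates for a zeroth-order method in [10]. I know of no earlier matching upper and lower bounds in terms of the cuts.

The upper bound below uses randomized block descent [11], [12] and the recursive gradient estimator of SARAH and SPIDER [13], [14]. For a common cut, the method is essentially block descent. The new step is to let the estimator's samples determine the cuts, under nested limits on all layers at once.

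The lower bound uses a gated chain [15], geometric scaling of its links [16], and the distribution of links among machines [17]. Related finite-sum PL bounds appear in [18]. Its Gaussian shares are a form of additive secret sharing. As I recall, spreading a hidden direction over all terms of a sum also appears in recent finite-sum lower bounds under the name *dense weak hiding*, and I claim no credit for that device.

The contributions are as follows.

- **A faster bound.** Theorem 1 replaces (1) for arbitrary numbers of offloading clients per layer. Its noise term vanishes as $I$ grows, and it holds up to the exact skewness threshold at which convergence can fail.
- **A matching lower bound.** Theorem 2 shows that the contraction is optimal. It makes no linear-span or zero-respecting assumption.
- **Two separations.** SFL can be faster than every FL algorithm, and random splitting can be faster than every predetermined splitting.

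Section II describes the protocol and the method. Section III states the bounds, Section IV applies them to model splitting, and Section V concludes. The main proofs are in the Appendix.

## II. System Model and Learning Mechanism

There are $U$ clients and $Q$ classes. Client $u$ has $D_u$ samples, label distribution $(a_{u,q})_q$, and loss $L_u=\sum_q a_{u,q}L_{u,q}$. The objective is $L=\frac1Q\sum_qL_q$, where $L_q$ is the global loss of class $q$. Write $L^*=\inf L>-\infty$.

A *cohort* $\mathcal M$ consists of $M$ scheduled clients, with weights $\lambda_u=D_u/\sum_{v\in\mathcal M}D_v$. Let $\omega\ge1$ bound every $M\lambda_u$, so that $\omega=1$ for equal dataset sizes. The skewness of the cohort is

$$
\mathcal G(\mathcal M)=\sum_{q=1}^Q\Big(\sum_{u\in\mathcal M}\lambda_ua_{u,q}-\frac1Q\Big)^2 .
$$

The model has layers $w=(w^1,\dots,w^S)$, and $\nabla_k$ denotes the gradient in layer $k$. A client with cut $s_u$ *offloads* the layers $k>s_u$. A *profile* $0\le m_1\le\dots\le m_S\le M$ prescribes how many scheduled clients offload each layer. Define the *layer skewness*

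$$
\mathcal G_k=\frac1{m_k}-\frac1M,\qquad \mathcal G_k=\infty\ \text{ if }m_k=0 .
$$

If $M=Q$ equally sized clients hold one class each, and these classes are distinct, then $\mathcal G_k$ is exactly the skewness of the clients that offload layer $k$.

### A. The SFL Protocol

Each of the $I$ rounds has three steps.

1) **Sampling and splitting:** The server chooses a cohort and cuts with the given profile.

2) **Training:** There are $J$ iterations. Before each, the server may broadcast everything it knows. For each scheduled client, that client chooses layers $k\le s_u$ of a query point, and the server chooses the others. One stochastic gradient is drawn there, and each party receives its components in the layers that the party holds.

3) **Upload:** Each scheduled client may send the server everything it knows.

The server then outputs a model $\hat w$. An *SFL algorithm* makes each choice by a measurable function of the chooser's knowledge and a shared random seed. This class includes the method of [1]. FL is the profile $m_k\equiv0$. Downlink traffic is free, as in the latency model of [1].

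For the lower bound, each query may also produce a public message of $b_0$ bits, where $b_0$ is any fixed number. The message may depend arbitrarily on the run and the losses. This covers, for example, loss values of finite precision.

### B. SFL with Randomized Model Splitting

The method has three parameters: a step size $\eta$, an integer $1\le n\le J$, and a set $\mathcal B$ of layers with $m_k\ge1$. Let $\mathcal A$ be the set of remaining layers.

Number the cohort arbitrarily. For $k\in\mathcal B$, let the *pool* $P_k$ consist of the first $\min\{M,2(M-m_k)\}$ clients, and put $p_k=\min\{m_k/M,1/2\}$. The distinct nonempty pools are nested. Call the smallest of them, and their successive differences, *shells*.

For a shell $C\subseteq P_k$, let $d_{k,C}$ be the largest power of two not exceeding $1+p_k|C|$, and set

$$
\mathcal T_{k,C}=\{i/d_{k,C}:\ 1\le i<d_{k,C}\}.
$$

An *epoch* starts at a model $x_0$, keeps one cohort and one cut assignment, and lasts $2r$ rounds. Let $g_{u,j}$ be the mean of $b=r\lfloor J/n\rfloor$ stochastic gradients of client $u$ at $x_j$, and put $\bar g_j=\sum_u\lambda_ug_{u,j}$.

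1) **Model split:** For each shell $C$ and each time $t$ in some $\mathcal T_{k,C}$, independently draw a uniform client $u(C,t)\in C$. Choose the cuts so that each layer $k\in\mathcal B$ is offloaded by every client in

$$
O_k=(\mathcal M\setminus P_k)\cup\{u(C,t):C\subseteq P_k,\ t\in\mathcal T_{k,C}\}.
$$

2) **First upload:** Use $r$ rounds to compute and upload the vectors $g_{u,0}$.

3) **Server steps:** Let $\phi_{u,k}$ be the piecewise linear path with $\phi_{u,k}(j/n)=M\lambda_ug_{u,j}^k$. During the next $r$ rounds, set $x_{j+1}=x_j-\eta v_j$ for $j=0,\dots,n-1$. Here $v_j$ vanishes on $\mathcal A$, and for $k\in\mathcal B$,

$$
\begin{aligned}
Mv_j^k={}&\sum_{u\in\mathcal M\setminus P_k}\phi_{u,k}(j/n)+\sum_{u\in P_k}\phi_{u,k}(0)\\
&+\sum_{C\subseteq P_k}|C|\sum_{t\in\mathcal T_{k,C},\ t\le j/n}\big[\phi_{u(C,t),k}(t)-\phi_{u(C,t),k}(t-1/d_{k,C})\big].
\end{aligned} \tag{2}
$$

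4) **Aggregation:** Put $\beta=n/(n+1)$. Independently draw $\tau\in\{0,\dots,n\}$ with $\Pr(\tau\ge j)=\beta^j$. If $\tau=n$, return $x_n$. Otherwise the clients send $g_{u,\tau}$ in the epoch's final upload, and the epoch returns $x_\tau-n\eta\,\bar g_\tau^{\mathcal A}$.

Step 1 is feasible because $|O_k|\le M-|P_k|+p_k|P_k|=m_k$ and the sets $O_k$ increase with $k$. Indeed, the pools shrink and the dyadic grids are refined as $k$ grows. Order the clients so that each $O_k$ is an initial segment, and let the first $m_k$ clients offload layer $k$.

Formula (2) uses only the first upload and gradients of clients in $O_k$, so the server can compute it. Each upload is one vector of the size of the client-side model.

## III. Convergence Analysis and Problem Formulation

### A. Convergence Analysis

**Assumption 1** (Layerwise smoothness). There are $\ell_k>0$ such that $f=L$ and every $f=L_u$ satisfy

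$$
\sum_k\frac{\|\nabla_kf(w)-\nabla_kf(\tilde w)\|^2}{\ell_k}\le\sum_k\ell_k\|w^k-\tilde w^k\|^2 .
$$

Write $\ell_{\max}=\max_k\ell_k$.

**Assumption 2** (Noise). Each query returns $g_u(w;\xi)$ for a fresh independent sample $\xi$. Its mean is $\nabla L_u(w)$, and its variance in layer $k$ is at most $\sigma_k^2$. Write $\sigma^2=\sum_k\sigma_k^2$.

**Assumption 3** (Dissimilarity). For some $\delta\ge1$ and all $w$, $\frac1Q\sum_q\|\nabla L_q(w)\|^2\le\delta\|\nabla L(w)\|^2+\psi^2$.

**Assumption 4** (Class-wise similarity). For all $u,q,w$, $\|\nabla L_{u,q}(w)-\nabla L_q(w)\|\le\zeta$.

**Assumption 5** (PL). For some $0<\mu\le\ell_{\max}$ and all $w$, $\|\nabla L(w)\|^2\ge2\mu(L(w)-L^*)$.

Assumptions 1–4 are those of [1], written for $S$ layers and with the missing square restored in Assumption 3. The two-block smoothness condition of [1] implies Assumption 1 with constants $(1+\chi)L_c$ and $(1+\chi)L_s$.

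**Remark 1.** Assumptions 1–4 alone do not imply (1). Take uniform labels, exact gradients and $J=1$, and let every class loss equal $3+\cos w^c+\cos w^s$. Then $H_2=\mathcal G=0$ and $0\le H_1<1$, but from the origin the gap stays equal to $4$. Using Assumption 5 to pass from (42) to (43) in [1] gives a contraction factor no smaller than $1-\mu\min\{\eta_c,\eta_s\}$.

For $x\ge1$, define the *effective smoothness*

$$
\Lambda_x=\max\Big\{\mu,\ \frac{\ell_{\max}}J,\ \max_k\min\big\{\ell_k,\ x\sqrt{\mathcal G_k\ell_k\ell_{\max}}\big\}\Big\}. \tag{3}
$$

Let $h$ be the number of distinct values of $\min\{M,2(M-m_k)\}$ among layers with $0<m_k<M$. Put $h=1$ if there are no such layers. Thus $h=1$ if at most two distinct cuts are used, or if every $m_k<M$ is at most $M/2$.

Fix $\alpha\in[0,1)$, put $\varepsilon=1-\alpha$ and $\Lambda=\Lambda_{h\omega}$, and choose

$$
\mathcal B=\{k:h\omega\sqrt{\mathcal G_k\ell_k\ell_{\max}}\le\Lambda\},\qquad
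n=\Big\lfloor\frac{\ell_{\max}}\Lambda\Big\rfloor,\qquad
\eta=\frac{\sqrt\varepsilon}{48\,\ell_{\max}}. \tag{4}
$$

Then $1\le n\le J$, and $\ell_k\le\Lambda$ for $k\in\mathcal A$. The first lemma bounds the error caused by the gradients that the server cannot see.

**Lemma 1.** *Let Assumptions 1 and 2 hold, and put $V=\frac1n\sum_{j<n}\mathbb E\|v_j\|^2$. For every $j<n$,*

$$
\mathbb E\|v_j-\bar g_j^{\mathcal B}\|^2\le64(n\eta\Lambda)^2V+\frac{128h\omega^2n^2}{b}\sum_{k\in\mathcal B}\mathcal G_k\sigma_k^2 .
$$

The proof is in Appendix A.

**Theorem 1.** *Let Assumptions 1–5 hold, with $L(w_0)-L^*\le\Delta$ and $I\ge8$. Each epoch's cohort may depend on the past, provided that*

$$
(\delta-1)Q\,\mathcal G(\mathcal M)\le\alpha^2\ \text{ almost surely},\qquad \mathbb E\,\mathcal G(\mathcal M)\le\bar{\mathcal G}.
$$

*Put $\vartheta=\mu n\eta\varepsilon/9$ and $T=\lfloor I/8\rfloor$. Run $T$ epochs with the parameters (4), using $r=r_e=\lceil\vartheta T(1+\vartheta)^{-(T-e)/2}\rceil$ in epoch $e$. This takes at most $I$ rounds, and*

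$$
\mathbb E L(\hat w)-L^*\le
\Delta\exp\Big(-\frac{c\,\varepsilon^{3/2}\mu I}{\Lambda}\Big)
+\frac{C(Q\psi^2\bar{\mathcal G}+\zeta^2)}{\varepsilon^2\mu}
+\frac{C\ell_{\max}\Sigma}{\varepsilon^{7/2}\mu^2JI}, \tag{5}
$$

*where $c,C>0$ are universal and*

$$
\Sigma=\frac{\omega\sigma^2}M+128h\omega^2n^2\sum_{k\in\mathcal B}\mathcal G_k\sigma_k^2 .
$$

*If every cohort satisfies $\sum_u\lambda_uL_u=L$, then (5) holds with $\varepsilon=1$ and without its middle term, and Assumptions 3 and 4 are unnecessary.*

The proof is in Appendix B.

**Remark 2.** The condition $\alpha<1$ is sharp. Let a cohort of equally sized single-class clients hold $M<Q$ distinct classes whose losses vanish. Let every other class have loss $\frac Q{Q-M}L$. Then $\psi=\zeta=0$, $\delta=Q/(Q-M)$, and $(\delta-1)Q\mathcal G(\mathcal M)=1$. This cohort reveals nothing about $L$.

The factor $Q$ in the floor is absent from (1) because it is dropped in inequality (35) of [1]. It is needed for these aggregation weights. Take scalar class losses $\frac\mu2(w-c_q)^2$, with $c_q$ proportional to $\sum_u\lambda_ua_{u,q}-1/Q$ and equality in Assumption 3 for $\delta=1$. The cohort's minimizer then has gap exactly $Q\psi^2\mathcal G(\mathcal M)/(2\mu)$.

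### B. Optimality of the Contraction

**Theorem 2.** *There are universal $c,C>0$ with the following property. Let $U=M=Q\ge2$, with equal dataset sizes and client $u$ holding only class $u$. Fix a profile, integers $I,J\ge1$ and $b_0\ge0$, and positive numbers $\ell_k,\sigma_k,\psi,\mu$. Suppose that*

$$
\Lambda_1\ge C\mu,\qquad 0<\Delta\le c\mu\psi^2/\ell_{\max}^2 .
$$

*If the layers have sufficiently large dimension, then for every SFL algorithm there is an instance satisfying Assumptions 1–5, with $\delta=1$, $\zeta=0$ and $L(0)-L^*\le\Delta$, on which*

$$
\mathbb EL(\hat w)-L^*\ge\frac\Delta{128}\exp\Big(-\frac{C\mu I}{\Lambda_1}\Big). \tag{6}
$$

*If the cuts of all rounds are fixed in advance, the statement also holds with $\sqrt{\mathcal G_k}$ replaced by $1-m_k/M$ in the definition of $\Lambda_1$.*

The proof is in Appendices C and D.

In this setting (5) has no floor, and the $\sigma_k$ may be arbitrarily small. Since $\Lambda_h\le h\Lambda_1$, the exponents in (5) and (6) agree up to $O(h)$.

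They also agree up to $O(\log M)$ for every profile. For $M/2<m_k<M$, replace $m_k$ by

$$
\max\{\lfloor M/2\rfloor,\ M-2^{\lceil\log_2(M-m_k)\rceil}\},
$$

and let the server ignore the surplus gradients. This multiplies $\mathcal G_k$ by at most $6$ and leaves $h=O(\log M)$.

### C. Problem Formulation

By the two theorems, $\Lambda_1$ measures the quality of a profile. Let $W(m)$ be a cost that is nondecreasing in each $m_k$, such as the server's workload. For a target $\Lambda_0\ge\max\{\mu,\ell_{\max}/J\}$, consider

$$
\mathcal P:\qquad \min_{m_1\le\dots\le m_S}W(m)\quad\text{subject to}\quad\Lambda_1\le\Lambda_0 .
$$

## IV. Optimal Model Splitting

### A. The Least Costly Profile

**Lemma 2.** *Problem $\mathcal P$ is solved by*

$$
m_k^*=\max_{l\le k:\ \ell_l>\Lambda_0}\Big\lceil\Big(\frac1M+\frac{\Lambda_0^2}{\ell_l\ell_{\max}}\Big)^{-1}\Big\rceil,
$$

*where an empty maximum is zero.*

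*Proof:* By (3), feasibility means that $\mathcal G_l\le\Lambda_0^2/(\ell_l\ell_{\max})$ whenever $\ell_l>\Lambda_0$. The displayed profile is the coordinatewise smallest nondecreasing integer solution. ∎

If privacy requires some initial layers to stay on the clients, $\Lambda_0$ must also be at least their smoothness constants. Once the cuts are drawn, bandwidth can be assigned by the bisection method of [1].

### B. A Common Cut

**Corollary 1.** *Suppose all clients use the same cut. Replace Assumption 1 by the requirement that $\nabla_cL$ is $L_c$-Lipschitz in $w^c$ and $\nabla_sL$ is $L_s$-Lipschitz in $w^s$. Then (5) holds with*

$$
\Lambda=\max\{\mu,L_c,L_s/J\},\qquad \ell_{\max}=\max\{L_c,L_s\},\qquad\Sigma=\omega\sigma^2/M .
$$

*When $\Lambda\ge C\mu$, this order of $\Lambda$ is optimal for every coupling constant $\chi\ge0$.*

*Proof:* Here $\mathcal A$ is the client block and $\mathcal B$ is the server block. The pools are empty, so $v_j=\bar g_j^{\mathcal B}$ and Lemma 1 is not needed. Appendix B moves one block at a time, and so uses only $L_c$ and $L_s$.

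For the lower bound, apply Theorem 2 to losses that depend only on the client block ($m=0$), or only on the server block ($m=M$). These losses have no cross-block derivatives. ∎

In the setting analyzed in [1], the number of rounds per halving thus falls from order $(1+\chi)\max\{L_c,L_s\}/\mu$ to order $1+(L_c+L_s/J)/\mu$.

### C. Random versus Predetermined Cuts

Take two blocks with $C\mu\le\ell_1\le\ell_2$ and equal dataset sizes. Every client keeps the first block, and $m$ clients offload the second. Theorems 1 and 2 give Table I.

TABLE I. Rounds per halving, multiplied by $\mu$

| Splitting | Worst-case order |
|---|---|
| FL, $m=0$ | $\Theta(\ell_2)$ |
| Predetermined cuts, $0<m<M$ | $\Omega\big(\ell_1+\ell_2/J+\ell_2(1-m/M)\big)$ |
| Random cuts, $0<m<M$ | $\Theta\big(\ell_1+\ell_2/J+\ell_2\sqrt{1/m-1/M}\big)$ |
| Common cut, $m=M$ | $\Theta(\ell_1+\ell_2/J)$ |

A common cut beats every FL algorithm by a factor of order $\min\{J,\ell_2/\ell_1\}$. If half of the clients offload, no predetermined sequence of cuts improves on FL by more than a constant. Choosing that half at random gains a factor of order $\min\{\sqrt M,J,\ell_2/\ell_1\}$.

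## V. Conclusion

The optimal contraction of SFL is governed by the layerwise quantity (3), and randomized splitting attains it up to the factors stated in Section III-B.

Optimality is claimed for the contraction, in the worst case over label tables and in the black-box protocol of Section II-A. That protocol does not model the reuse of activations stored in earlier rounds. I have not shown that the floor or the noise term in (5) is minimax optimal. Removing the factor $h$ for profiles with many nearly full layers remains open.

## Appendix

### A. Proof of Lemma 1

Condition on the cohort and on $x_0$. Define

$$
\mathcal E_{u,k}=\mathbb E\int_0^{(n-1)/n}\|\phi_{u,k}'(t)\|^2dt
=n(M\lambda_u)^2\sum_{i=0}^{n-2}\mathbb E\|g^k_{u,i+1}-g^k_{u,i}\|^2 .
$$

Fix $j<n$, a layer $k\in\mathcal B$, and a shell $C\subseteq P_k$. Write $d=d_{k,C}$ and $\Delta_u(t)=\phi_{u,k}(t)-\phi_{u,k}(t-1/d)$. Let $t_*$ be the largest multiple of $1/d$ not exceeding $j/n$. The contribution of $C$ to $M(v_j^k-\bar g_j^k)$ is

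$$
Z_C=\sum_{t\in\mathcal T_{k,C},\,t\le t_*}\Big[|C|\Delta_{u(C,t)}(t)-\sum_{u\in C}\Delta_u(t)\Big]
-\sum_{u\in C}\big[\phi_{u,k}(j/n)-\phi_{u,k}(t_*)\big].
$$

The cuts determine who sees a gradient, but not its value. Hence the draws affect the iterates only through (2), and a draw at time $t$ first affects $x_{\lceil nt\rceil+1}$. All paths on $[0,t]$ are therefore determined by the gradient samples and the draws at times strictly before $t$.

Conditionally on the gradient samples, the first sum is thus a martingale. Its second moment is at most

$$
|C|\sum_t\sum_{u\in C}\mathbb E\|\Delta_u(t)\|^2\le\frac{|C|}d\sum_{u\in C}\mathcal E_{u,k},
$$

by Cauchy–Schwarz on each interval of length $1/d$. The second sum obeys the same bound, since $j/n-t_*<1/d$. As $d>p_k|C|/2$,

$$
\mathbb E\|Z_C\|^2\le\frac8{p_k}\sum_{u\in C}\mathcal E_{u,k}.
$$

The quantity $|P_k|/(M^2p_k)$ equals $1/m_k$ if $m_k\le M/2$, and $4(M-m_k)/M^2$ otherwise. In both cases it is at most $4\mathcal G_k$. There are at most $h$ shells, so

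$$
\mathbb E\|v_j^k-\bar g_j^k\|^2\le\frac{32h\,\mathcal G_k}{|P_k|}\sum_{u\in P_k}\mathcal E_{u,k}. \tag{7}
$$

If $P_k$ is empty, the error is zero.

Gradient noises at different steps are orthogonal. Hence

$$
\mathcal E_{u,k}\le2\omega^2n\,\Theta_{u,k}+\frac{4\omega^2n^2\sigma_k^2}b,\qquad
\Theta_{u,k}=\sum_{i=0}^{n-2}\mathbb E\|\nabla_kL_u(x_{i+1})-\nabla_kL_u(x_i)\|^2 .
$$

Assumption 1 gives $\sum_k\Theta_{u,k}/\ell_k\le\ell_{\max}\eta^2nV$ for every $u$. Sum (7) over $k\in\mathcal B$, grouping the layers by their at most $h$ distinct nonempty pools. The terms containing $\Theta$ total at most

$$
64h^2\omega^2\max_{k\in\mathcal B}(\mathcal G_k\ell_k)\,\ell_{\max}n^2\eta^2V\le64(n\eta\Lambda)^2V .
$$

The other terms give the stated noise contribution. ∎

### B. Proof of Theorem 1

*Step 1: The gradient error.* Consider one epoch, conditionally on its cohort and its past. Put $\tilde L=\sum_u\lambda_uL_u$ and $\bar a_q=\sum_u\lambda_ua_{u,q}$. Then

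$$
\nabla\tilde L-\nabla L=\sum_q\Big(\bar a_q-\frac1Q\Big)(\nabla L_q-\nabla L)+\sum_{u,q}\lambda_ua_{u,q}(\nabla L_{u,q}-\nabla L_q).
$$

Cauchy–Schwarz and Assumptions 3 and 4 give

$$
\|\nabla\tilde L-\nabla L\|\le\alpha\|\nabla L\|+B_0,\qquad B_0=\psi\sqrt{Q\mathcal G(\mathcal M)}+\zeta .
$$

If $\tilde L=L$, this holds with $\alpha=B_0=0$. Assumptions 3 and 4 are used nowhere else.

Let $e_j=v_j+\bar g_j^{\mathcal A}-\nabla L(x_j)$ and

$$
\rho_j=\|v_j-\bar g_j^{\mathcal B}\|+\|\bar g_j-\nabla\tilde L(x_j)\|+B_0 .
$$

Then $\|e_j\|\le\alpha\|\nabla L(x_j)\|+\rho_j$. By convexity of the square,

$$
\|e_j\|^2\le\alpha\|\nabla L(x_j)\|^2+\rho_j^2/\varepsilon. \tag{8}
$$

Write $\bar\eta=n\eta$, $X=\frac1n\sum_{j<n}\mathbb E\|\nabla L(x_j)\|^2$, and $Y=\frac1n\sum_{j<n}\mathbb E\rho_j^2$. We have $\bar\eta\Lambda\le\sqrt\varepsilon/48$ and $\sum_u\lambda_u^2\le\omega/M$. Lemma 1 therefore gives

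$$
Y\le\frac{\varepsilon V}{12}+3\Big(B_0^2+\frac\Sigma b\Big). \tag{9}
$$

*Step 2: Descent.* Assumption 1 implies

$$
L(w+z)\le L(w)+\langle\nabla L(w),z\rangle+\tfrac12\sum_k\ell_k\|z^k\|^2 .
$$

Since $\eta\ell_{\max}\le1/2$, and $\bar\eta\ell_k\le1$ on $\mathcal A$,

$$
L(x_{j+1})\le L(x_j)-\tfrac\eta2\|\nabla_{\mathcal B}L(x_j)\|^2+\tfrac\eta2\|e_j^{\mathcal B}\|^2-\tfrac\eta4\|v_j\|^2, \tag{10}
$$

$$
L(x_j-\bar\eta\bar g_j^{\mathcal A})\le L(x_j)-\tfrac{\bar\eta}2\|\nabla_{\mathcal A}L(x_j)\|^2+\tfrac{\bar\eta}2\|e_j^{\mathcal A}\|^2. \tag{11}
$$

Let $E_j=\mathbb EL(x_j)-L^*$, and let $E^+$ be the expected gap of the epoch's output. The step in (10) contributes to the output when $\tau>j$, and the step in (11) contributes when $\tau=j$. For $j<n$,

$$
\eta\Pr(\tau>j)=\bar\eta\Pr(\tau=j)=\eta\beta^{j+1}\in[\eta/3,\eta].
$$

The two groups of layers thus receive equal weights. Summing and using (8) gives

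$$
E^+\le E_0-\frac{\bar\eta\varepsilon}6X-\frac{\bar\eta}{12}V+\frac{\bar\eta}{2\varepsilon}Y. \tag{12}
$$

*Step 3: Contraction.* Put $\bar E=\frac1n\sum_{j<n}E_j$, so that $\bar E\le X/(2\mu)$ by Assumption 5. Summing (10) from each starting index and averaging gives

$$
E_n\le\bar E+\frac\eta2\sum_{j<n}\mathbb E\|e_j^{\mathcal B}\|^2 .
$$

Combine this with (11), the bound $\Pr(\tau=j)\le1/n$ for $j<n$, inequality (8), and $\bar\eta\mu\le1$. This gives

$$
E^+\le2\bar E+\frac{\bar\eta}2\Big(X+\frac Y\varepsilon\Big)\le\frac{3X}{2\mu}+\frac{\bar\eta Y}{2\varepsilon}. \tag{13}
$$

Add $\vartheta=\mu\bar\eta\varepsilon/9$ times (13) to (12). The terms in $X$ cancel, and the coefficient of $Y$ is at most $\bar\eta/\varepsilon$. Substituting (9) removes $V$ and leaves

$$
(1+\vartheta)E^+\le E_0+\frac{27\vartheta}{\mu\varepsilon^2}\Big(B_0^2+\frac\Sigma b\Big). \tag{14}
$$

*Step 4: Summing over epochs.* Since $\vartheta\le1/432$, we have $\sum_{i\ge0}(1+\vartheta)^{-i/2}\le3/\vartheta$. Hence $2\sum_er_e\le8T\le I$, and

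$$
\sum_{e=1}^T\frac{\vartheta(1+\vartheta)^{-(T-e)-1}}{r_e}\le\frac3{\vartheta T}.
$$

Taking full expectations and iterating (14) yields

$$
\mathbb EL(\hat w)-L^*\le(1+\vartheta)^{-T}\Delta+\frac{54(Q\psi^2\bar{\mathcal G}+\zeta^2)}{\mu\varepsilon^2}+\frac{81\Sigma}{\mu\varepsilon^2\lfloor J/n\rfloor\vartheta T}.
$$

Finally, $T\ge I/16$, and (4) gives

$$
\vartheta\ge\frac{\varepsilon^{3/2}\mu}{864\Lambda},\qquad \lfloor J/n\rfloor\vartheta\ge\frac{\varepsilon^{3/2}\mu J}{864\ell_{\max}} .
$$

This proves (5). ∎

### C. The Hard Losses

Fix a smooth nonincreasing function $\Gamma$ that equals $1$ on $[0,1/4]$, vanishes on $[1/2,\infty)$, and has $|\Gamma'|\le8$. Fix a smooth function $\varrho$ with $\varrho(r)=r$ on $[0,1]$ and $0\le\varrho'\le1$, constant on $[2,\infty)$.

On $\mathbb R^D$, let $\Phi(z)=\varrho(\|z\|)z/\|z\|$, with $\Phi(0)=0$. Then $\|\Phi(z)\|\le\min\{\|z\|,2\}$. Its Jacobian $\Phi'$ is symmetric, has norm at most $1$, and satisfies $\Phi'(z)z=\varrho'(\|z\|)z$. Its second derivative is bounded independently of $D$.

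Take integers $K\ge2$ and $N\ge1$, and reals $A\ge2$ and $R\ge4$. *Link* $t\in\{1,\dots,N\}$ consists of *shares* $y_{t,u}\in\mathbb R^D$, with mean $y_t=\frac1M\sum_uy_{t,u}$. Assume that

$$
\tfrac12\le\|y_t\|\le2,\qquad\|y_{t,u}\|\le A\ \ (t\text{ odd}),\qquad\|y_{t,u}\|\le6\ \ (t\text{ even}). \tag{15}
$$

Put $R_t=R$ for odd $t$ and $R_t=4$ for even $t$. Define

$$
\Phi_t(z)=R_t\Phi(z/R_t),\qquad\Gamma_t(z)=\Gamma(\|z-y_t\|),\qquad\Gamma_0\equiv1,\qquad\epsilon_t^2=(1-1/K)^{t-1}.
$$

For $Z=(Z_1,\dots,Z_N)$, write $z_t=Z_t/\epsilon_t$ and set

$$
F_u(Z)=\sum_{t=1}^N\epsilon_t^2\Big[\tfrac12\|z_t\|^2-\Gamma_{t-1}(z_{t-1})\langle y_{t,u},\Phi_t(z_t)\rangle+\tfrac12\|y_t\|^2\Big]. \tag{16}
$$

The average $F=\frac1M\sum_uF_u$ has the same form, with $y_t$ in place of $y_{t,u}$. Say that $Z$ *opens gate $t$* if $\|z_t-y_t\|<1/2$. Otherwise both $\Gamma_t(z_t)$ and $\nabla\Gamma_t(z_t)$ vanish. Differentiation gives

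$$
\epsilon_t^{-1}\nabla_{Z_t}F_u=z_t-\gamma_t\,\Phi_t'(z_t)y_{t,u}-\pi_t\nabla\Gamma_t(z_t), \tag{17}
$$

with the scalar coefficients

$$
\gamma_t=\Gamma_{t-1}(z_{t-1}),\qquad\pi_t=(1-1/K)\langle y_{t+1,u},\Phi_{t+1}(z_{t+1})\rangle,\qquad\pi_N=0 .
$$

**Lemma 3.** *Under (15), the following hold for a universal $C_0\ge1$.*

*(a) $\min F=0$, $F(0)\le2K$, and $F\le C_0K\|\nabla F\|^2$ everywhere.*

*(b) For every direction $H$, $|H^\top\nabla^2F_u\,H|\le C_0\big[(1+A/R)\|H_{\rm odd}\|^2+AR\|H_{\rm even}\|^2\big]$.*

*(c) $\|\nabla F_u-\nabla F\|^2\le C_0(AR)^2K$.*

*(d) If $N=t_0+K$ with $t_0\ge1$, and $Z$ opens no gate $t\ge t_0$, then $F(Z)\ge\frac K{16}(1-1/K)^{t_0}$.*

*Proof:* (a) Each bracket of $F$ is at least $\frac12(\|z_t\|-\|y_t\|)^2$, and all brackets vanish when $z_t=y_t$ for every $t$. Also $F(0)\le2\sum_t\epsilon_t^2\le2K$.

Put $G_i=\epsilon_i^{-1}\nabla_{Z_i}F$ and $G_{N+1}=0$. Let $t$ be the first index with $\|z_t-y_t\|>1/4$. For $i<t$, we have $G_i=z_i-y_i$, and bracket $i$ equals $\frac12\|G_i\|^2$. If no such $t$ exists, this proves the claim.

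For any $i$ with $\|z_i\|\ge4$, gate $i$ is closed, so $\|G_i\|\ge\|z_i\|-2\ge\|z_i\|/2$. Every bracket is therefore at most $\|z_i\|^2+4\le20+4\|G_i\|^2$. Thus

$$
F\le4\|\nabla F\|^2+20K\epsilon_t^2 .
$$

It remains to show that $\|G_t\|+16\|G_{t+1}\|\ge1/4$, which implies $\epsilon_t\le100\|\nabla F\|$. This is clear if $\|z_t\|\ge4$. Otherwise

$$
G_t=z_t-y_t-\pi_t\nabla\Gamma_t(z_t),
$$

where $\pi_t$ is computed with $y_{t+1}$. The vector $-\nabla\Gamma_t(z_t)$ is a nonnegative multiple of $z_t-y_t$. Hence $\pi_t\ge0$ implies $\|G_t\|\ge1/4$.

If $\pi_t<0$, then $\langle y_{t+1},z_{t+1}\rangle<0$. Gate $t+1$ is then closed, and (17) gives $\langle G_{t+1},z_{t+1}\rangle\ge\|z_{t+1}\|^2$. Consequently $|\pi_t|\le2\|z_{t+1}\|\le2\|G_{t+1}\|$. The claim follows from $\|\nabla\Gamma_t\|\le8$.

(b) The product term of index $t$ in (16) involves only $Z_{t-1}$ and $Z_t$. Up to a universal factor, its Hessian blocks at $(t-1,t-1)$, $(t-1,t)$ and $(t,t)$ have norms at most $\|y_{t,u}\|R_t$, $\|y_{t,u}\|$ and $\|y_{t,u}\|/R_t$. Its quadratic form is therefore bounded in absolute value by

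$$
C\|y_{t,u}\|\big(R_t\|H_{t-1}\|^2+\|H_t\|^2/R_t\big).
$$

Sum over $t$, use (15), and add the identity Hessian of the quadratic terms.

(c) By (17), block $t$ of $\nabla F_u-\nabla F$ has norm at most $CAR\epsilon_t$. Now use $\sum_t\epsilon_t^2\le K$.

(d) Every bracket with $t>t_0$ is at least $\frac12\|y_t\|^2\ge1/8$. The corresponding weights $\epsilon_t^2$ sum to at least $\frac K2(1-1/K)^{t_0}$. ∎

### D. Proof of Theorem 2

Let $k^*$ be a layer with $\ell_{k^*}=\ell_{\max}$. First suppose that $\Lambda_1=\min\{\ell_k,\sqrt{\mathcal G_k\ell_k\ell_{\max}}\}$ for some layer $k$. Then $m_k<M$.

*Step 1: Random shares.* Put $n_t=\min\{m_k+1,M-1\}$ for odd $t$, and $n_t=1$ for even $t$. Let $\kappa_t=(1/n_t-1/M)^{-1/2}$. Draw all $y_t$ and $\xi_{t,u}$ independently from $\mathcal N(0,\mathrm{Id}/D)$, and set

$$
y_{t,u}=y_t+\kappa_t\Big(\xi_{t,u}-\frac1M\sum_v\xi_{t,v}\Big).
$$

With $A=4\kappa_1$, the probability of (15) tends to $1$ as $D\to\infty$. Moreover $1/n_1-1/M\ge\frac14\min\{\mathcal G_k,1\}$, so $A\le8/\sqrt{\min\{\mathcal G_k,1\}}$.

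The mean of any fixed $n_t$ shares equals $y_t$ plus an independent $\mathcal N(0,\mathrm{Id}/D)$ vector. Their deviations from this mean are independent of that pair of vectors. Given at most $n_t$ specified shares, $y_t$ is therefore Gaussian with covariance $s\,\mathrm{Id}/D$ for some $s\ge1/2$.

Let $z$ be any function of these shares, the other links, and independent randomness. The Gaussian integral gives $\mathbb Ee^{-D\|z-y_t\|^2}\le(1+2s)^{-D/2}\le2^{-D/2}$. By Markov's inequality,

$$
\Pr(\|z-y_t\|<1/2)\le e^{D/4}2^{-D/2}\le e^{-D/11}. \tag{18}
$$

*Step 2: The instance.* Place the odd blocks $Z_t$ in layer $k$ and the even blocks in layer $k^*$. If $k=k^*$, use disjoint coordinates of that layer. Set

$$
R=4\sqrt{\frac{\ell_{\max}}{\ell_k}},\qquad
\nu=\frac1{4C_0}\min\Big\{\ell_k,\frac{\sqrt{\ell_k\ell_{\max}}}A\Big\},\qquad
K=\Big\lfloor\frac\nu{2C_0\mu}\Big\rfloor .
$$

Then $\nu\ge\Lambda_1/(32C_0)$, so $K\ge2$ if the theorem's constant $C$ is large enough. Put $t_0=2I+1$, $N=t_0+K$, and $a^2=\Delta/(2\nu K)$. Define

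$$
L_u(w)=\nu a^2F_u(w/a),
$$

ignoring the unused coordinates.

Suppose (15) holds. Lemma 3(a) gives Assumption 5 and $L(0)-L^*\le\Delta$. Lemma 3(b) gives Assumption 1, because $C_0\nu(1+A/R)\le\ell_k$ and $C_0\nu AR\le\ell_{\max}$. Lemma 3(c) gives

$$
\|\nabla L_u-\nabla L\|^2\le\ell_{\max}^2a^2K\le\ell_{\max}^2\Delta/\mu\le\psi^2 .
$$

Thus Assumption 3 holds with $\delta=1$. Assumption 4 holds with $\zeta=0$, since each class has one client.

The oracle returns the gradient obtained from (17) after rounding each scalar $\gamma_t$ and $\pi_t$ randomly, without bias, to an adjacent point of a uniform grid containing $0$. Grid points are left unchanged. The oracle is unbiased because (17) is affine in these scalars. A sufficiently fine grid, chosen independently of $D$, ensures Assumption 2.

Call the list of all cuts, public messages and rounded scalars the *transcript*. Under (15), the scalars are bounded independently of $D$. The transcript therefore lies in a finite set $\mathfrak T$ that does not depend on $D$ or on the shares.

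*Step 3: At most two links per round.* In round $i$, put $t=2i-1$, and let $\mathcal S_i$ be the set of clients that offload layer $k$. If $m_k=M-1$, call the remaining client *exceptional*. Otherwise no client is exceptional.

Call a query in round $i$ *premature* if it opens a gate beyond $t$, or if it belongs to a nonexceptional client and opens gate $t$. Call the output premature if it opens a gate of index at least $t_0$.

Until the first premature query, the knowledge of client $u$ in round $i$ is a function of:

- the transcript and the algorithm's seed;
- all links of index below $t$;
- the shares $y_{t,v}$ for $v\in\mathcal S_i\cup\{u\}$;
- the exceptional client's share of link $t+1$, if that client exists.

The server's knowledge satisfies the same statement with $\mathcal S_i$ in place of $\mathcal S_i\cup\{u\}$.

To prove this, induct over the iterations. A party that receives block $s$ of a gradient chose $z_s$ itself, and the two scalars in (17) belong to the transcript. There are four cases.

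- For $s<t$, the remaining quantities in (17) belong to link $s$, which is permitted.
- For $s=t$, a nonexceptional client's gradient involves only its own share, because gate $t$ is closed. The server receives this block only from clients in $\mathcal S_i$. An exceptional client is permitted all shares of link $t$, and hence $y_t$.
- For $s=t+1$, gate $s$ is closed, and $\gamma_s=0$ unless the client is exceptional. Only that client's share can appear.
- For $s>t+1$, both $\gamma_s$ and $\nabla\Gamma_s(z_s)$ vanish.

Broadcasts preserve the claim. The upload at the end of the round reveals only links up to $t+1$, all of which are permitted in the next round. This completes the induction.

Now fix an element of $\mathfrak T$. Replay the algorithm, reading cuts, messages and scalars from this element and omitting the terms just shown to vanish. Each replayed query is a fixed measurable function of the seed and the permitted shares. No conditioning on the transcript is involved.

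For any gate $s$ that a replayed query is forbidden to open, that query depends on at most $n_s$ specified shares of link $s$. The same holds for the replayed output. Hence (18) applies to each of them.

The first premature point of an actual run equals the replayed point for that run's transcript. A union bound gives

$$
\Pr\big(\text{(15) holds and some point is premature}\big)\le|\mathfrak T|\,(IJM+1)\,N\,e^{-D/11}.
$$

For large $D$, with probability at least $1/2$, condition (15) holds and the output is not premature.

*Step 4: The gap.* On this event, Lemma 3(d) gives

$$
L(\hat w)-L^*\ge\frac\Delta{32}(1-1/K)^{2I+1}\ge\frac\Delta{64}e^{-4I/K}.
$$

Some fixed realization of the shares satisfying (15) therefore has expected gap at least $\frac\Delta{128}e^{-4I/K}$. Since $K\ge\Lambda_1/(128C_0^2\mu)$, this proves (6) in the present case.

*Step 5: The case $\Lambda_1=\ell_{\max}/J$.* Put all blocks in layer $k^*$. Take $y_{t,u}=y_t$, $A=2$, $R=4$, $\nu=\ell_{\max}/(8C_0)$ and $t_0=IJ+1$. Define $K$, $N$ and $a$ as before.

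Number the iterations of the entire run by $t=1,\dots,IJ$. Call a query in iteration $t$ premature if it opens a gate of index at least $t$. Until such a query occurs, (17) shows that all knowledge before iteration $t$ depends only on the transcript, the seed and $y_1,\dots,y_{t-1}$. The same union bound gives expected gap at least $\frac\Delta{128}e^{-2IJ/K}$. Here $K$ has order $\ell_{\max}/\mu$, which proves (6).

*Step 6: Predetermined cuts.* The sets $\mathcal S_i$ are now known when the instance is built. Put $\mathcal S_i=\mathcal S_1$ for $i>I$, and let $M'=M-m_k$. For odd $t=2i-1$, replace the shares by

$$
y_{t,u}=
\begin{cases}
0,&u\in\mathcal S_i,\\[2pt]
\dfrac M{M'}\Big[y_t+\sqrt2\Big(\xi_{t,u}-\dfrac1{M'}\displaystyle\sum_{v\notin\mathcal S_i}\xi_{t,v}\Big)\Big],&u\notin\mathcal S_i .
\end{cases}
$$

Their mean is $y_t$, and (15) holds with high probability for $A=6M/M'$. The shares in $\mathcal S_i$ reveal nothing. If $M'\ge2$, one further share reveals $y_t$ only through noise of covariance at least $\mathrm{Id}/D$, so (18) still applies. If $M'=1$, the remaining client is exceptional.

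Steps 2–5 now apply, with $\nu$ in Step 2 of order $\min\{\ell_k,(1-m_k/M)\sqrt{\ell_k\ell_{\max}}\}$. Choosing $k$ to maximize this quantity proves the last assertion. ∎
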